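# Sharp Separation Thresholds for Outlier Detection by the Extended BIC

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended Bayesian Information Criterion (BIC) of Riani et al. (2024) chooses how many observations to trim in a regression. It is known to exclude the outliers when their non-centrality grows faster than the sample size $n$. We find the separation that is really needed, assuming normal errors, fixed dimension, a regular design for the good observations and a contamination fraction $\gamma<1/2$. For monitored Least Trimmed Squares and arbitrary outliers, including leverage points, a single index decides the outcome. All outliers are excluded if it stays above one, and some are retained if it stays below one. The first statement also holds for a suitably started Forward Search. For mean shifts at ordinary design points the critical non-centrality is explicit. It is of order $\log n$ for few outliers and of order $n^{\gamma}$ for a fixed fraction $\gamma>0$. Above the threshold we find the asymptotic number of good observations deleted; the consistency-corrected criterion identifies the outliers exactly if and only if there are $o(\sqrt n)$ of them. Stopping a suitably started Forward Search at the first peak of the criterion makes logarithmic separation sufficient for every $\gamma<1/2$.

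*Keywords:* Bayesian Information Criterion; false detections; Forward Search; Least Trimmed Squares; leverage; masking.

## 1. Introduction

We determine how remote outliers must be for an information criterion to remove them from a regression, and how many good observations are removed with them. The criteria are those of Riani et al. (2024), monitored along Least Trimmed Squares (LTS) or the Forward Search (FS). Their Theorem 1 assumes an outlier-free starting set and non-centrality parameters growing faster than $n$. It concludes that the selected subset is asymptotically free of outliers, so that its size $h^\dagger$ satisfies $\lim h^\dagger/n\le 1-\gamma$.

Section 2 describes the criteria and earlier work. It also gives our standing assumptions: normal errors, fixed dimension, $\gamma<1/2$ and a regularity condition on the design of the good observations. This last condition is not implied by that of Riani et al.

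In §§3.1–3.3 we study the penalty, the trimmed sums of squares and the behaviour of the two algorithms on the good observations alone. These are brought together in §3.4. Theorem 1 replaces the earlier separation condition by one which, for LTS, is necessary as well as sufficient, apart from a boundary case. It also replaces the inequality for $h^\dagger/n$ by the asymptotic number of false deletions. In §3.5 we show that, under a stronger form of the design condition, an outlier-free start for the FS can be computed from the data.

Section 4 treats mean shifts at ordinary design points. For a fixed fraction $\gamma>0$ of outliers the critical non-centrality is a constant multiple of $n^\gamma$. This is below $\sqrt n$, but is still a power of $n$. Section 5 shows that the first peak of the FS trajectory needs only logarithmic separation. In §6 the formulae are compared with published simulations, and §7 lists what remains open. Three technical lemmas are proved in the appendix.

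## 2. Hard Trimming and the Extended BIC

### 2.1. Model and Algorithms

Let $y_i=x_i^T\beta+\sigma z_i$, $i=1,\dots,n$, with $\beta$ of fixed length $p$. The good observations form a set $\mathcal H$ of size $m$. For them the $x_i$ are non-random and the $z_i=\epsilon_i$ are independent standard normal variables. The outliers form the set $\mathcal H^o$ of size $k=n-m$, where
$$\gamma_n=k/n\to\gamma\in[0,1/2).$$
Their values $(x_i,z_i)$ are arbitrary and may depend on the good errors. A subset of $\mathcal H$ is called *clean*. We write "whp" for "with probability tending to one".

The procedures are equivariant, so we take $\beta=0$, $\sigma=1$ and $\sum_{\mathcal H}x_ix_i^T=mI_p$. Then $l_i=\|x_i\|^2/m$ is the leverage of $x_i$ relative to the good observations.

**Condition 1.**

(a) $\sup_n m^{-1}\sum_{\mathcal H}\|x_i\|^2\,1(\|x_i\|>u)\to0$ as $u\to\infty$.

(b) There are $\alpha\in(0,1-2\gamma)$ and $\kappa>0$ such that, for large $n$, $\sum_Sx_ix_i^T\succeq\kappa nI_p$ for every clean $S$ with $|S|\ge\alpha n$.

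The condition holds almost surely, for every such $\alpha$, if the rows are independent copies of a vector $x$ with finite second moments and $P(x^Tb=0)=0$ for all $b\neq0$. Part (a) implies that $\sum_A\|x_i\|^2=o(n)$ uniformly over clean sets $A$ of size $o(n)$. In particular $\max_{\mathcal H}\|x_i\|=o(\sqrt n)$.

Something like (b) is unavoidable. Suppose that a dummy variable marks all the outliers and a smaller group of good observations. Deleting that group then hides a common shift of any size.

For a subset $S$, let $\hat\beta(S)$ be a least squares estimate and $R(S)$ the residual sum of squares. Each algorithm produces subsets $S(h)$ of size $h$.

1. *Monitored LTS* (Rousseeuw, 1984). For $n/2\le h\le n$, $S(h)$ is an exact minimizer of $R(S)$.
2. *The FS* (Hadi and Simonoff, 1993; Atkinson and Riani, 2000). The search starts from $S(h_0)$, where $h_0\ge\alpha n$ and $\limsup h_0/m<1$. The subset $S(h+1)$ comprises the $h+1$ smallest absolute residuals from $\hat\beta\{S(h)\}$, ties being broken by index.

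### 2.2. Two Forms of the Criterion

Up to the constant $(p+n)\log n$, both hard trimming criteria of Riani et al. (2024) can be written
$$B(S)=-n\log\frac{R(S)}{g(|S|)},\qquad g(h)=f(h)\,n^{h/n}.\tag{1}$$
For BICH, the subject of their Theorem 1, $f(h)=h$. For BICW, the consistency-corrected form used in their data analyses, $f(h)=n\,v(q_h)$, where
$$q_h=\Phi^{-1}\Big(\frac{n+h}{2n}\Big),\qquad v(c)=\int_{-c}^cu^2\phi(u)\,du .$$
Unless one criterion is named, our results apply to both. We write $h^\dagger$ for a maximizer of $B\{S(h)\}$ and put $S^\dagger=S(h^\dagger)$.

### 2.3. Earlier Work

Theorem 1 of Riani et al. (2024) is the only asymptotic result on these hard trimming criteria known to us. Its separation condition is printed as $\lambda=o(n)$. We follow the accompanying text and proof, which require $\lambda/n\to\infty$. Criteria of BIC type are also used to tune the trimming by She and Owen (2011) and Insolia et al. (2021).

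Berenguer-Rico et al. (2023) and Berenguer-Rico and Nielsen (2023) prove oracle properties of LTS when the number of good observations is known and the outliers lie beyond the range of the good errors. The first of these papers also discusses estimation of the proportion of good observations. Insolia et al. (2022) give oracle results under a constraint on the number of deletions.

Cerioli et al. (2014) study consistency of the multivariate FS, and Johansen and Nielsen (2016a) analyse the FS for regression without contamination. The contraction argument in our Lemma 3(c) follows an idea of the latter paper. Johansen and Nielsen (2016b) give normal and Poisson limits for false detections when the user chooses the cut-off. Here the cut-off is implicit and outliers are present.

## 3. Separation and False Deletions

### 3.1. The Penalty

Define
$$a(h)=n\log\frac{g(h)}{g(h-1)},\qquad c_n^2=\frac mn\,a(m),\qquad \nu_n=2m\{1-\Phi(c_n)\}.\tag{2}$$
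Since $f$ is increasing, $a(h)\ge\log n$. It will turn out that $c_n$ is the cut-off implicitly applied to the good errors. The increase in the residual sum of squares that the criterion tolerates in return for $t$ more observations is measured by
$$D_h(t)=m\Big\{\frac{g(h+t)}{g(h)}-1\Big\},\qquad D(t)=D_m(t).\tag{3}$$
For BICH, $D(t)=(m+t)n^{t/n}-m$.

Put $K=n$ for BICH and $K=k+1$ for BICW, and let
$$J=\lfloor n/\sqrt{\log n}\rfloor,\qquad J_1=Kn^{-1/5}.$$

**Lemma 1.**

(a) *For BICH, $c_n^2=(1-\gamma_n)\log n+1+o(1)$. For BICW, $c_n^2=(1-\gamma_n)\log n+q_{m-1}^2+O(1)$, and the remainder is $o(1)$ if $k\to\infty$ and $\gamma_n\log n\to0$. In both cases $c_n^2\asymp\log n$ and $\nu_n=O(Kn^{-(1-\gamma_n)/2})=o(J_1)$.*

(b) *$a(m-j)=a(m)+O(j/K)$ uniformly over integers $0\le j\le J_1$.*

(c) *Uniformly in $1\le t\le k$, $n\log\{g(m+t)/g(m)\}=t\{a(m)+O(1)\}$. Hence $D(t)\sim tc_n^2$ for $t=o(n/\log n)$. The ratio $D(t)/t$ is increasing in $t$.*

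(d) *$D_h(t)\le\{1+o(1)\}D(t)$ uniformly in $1\le t\le k$ and $m-J\le h\le m$. For $m-J_1\le h\le m$, $D_h(t)\sim D(t)$ uniformly.*

### 3.2. Trimmed Sums of Squares

Let $e_1\ge\dots\ge e_m$ be the ordered squared good errors and $\bar e_j$ the mean of the first $j$. Let $S_h(b)$ be a set of $h$ good observations with the smallest values of $(\epsilon_i-x_i^Tb)^2$, and let $F_h(b)$ be the sum of these values. Put
$$Q_h=F_h(0),\qquad \hat\beta_{\mathcal H}=\hat\beta(\mathcal H),\qquad W=m\|\hat\beta_{\mathcal H}\|^2\sim\chi^2_p.$$

**Lemma 2.**

(a) *Uniformly in $j$,*
$$\bar e_j\le2\log(n/j)+\log\log n+O_P(1).\tag{4}$$
*Consequently $Q_h/m=1+o_P(1)$ uniformly in $m-J\le h\le m$.*

(b) *Whp, $(n/m)\bar e_j\le a(m-j+1)-(\log n)/10$ for all integers $j\in[J_1,J]$.*

**Lemma 3.** *Assume Condition 1.*

(a) *For each $\tau>0$ there are $\kappa_1\in(0,1)$ and $C$ such that whp the following hold for all $b$ and all clean $S$. If $|S|\ge\tau n$, then $\sum_S(\epsilon_i-x_i^Tb)^2\ge\kappa_1n$. If $|S|\ge\alpha n$, the sum is at least $\kappa_1n(1+\|b\|^2)$ and $\|\hat\beta(S)\|\le C$.*

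(b) *Uniformly in $b\in\mathbb R^p$ and $m-2J\le h\le m$,*
$$F_h(b)=Q_h-W+m\|b-\hat\beta_{\mathcal H}\|^2+o_P(1)(1+n\|b\|^2),\tag{5}$$
$$\|\hat\beta\{S_h(b)\}-\hat\beta_{\mathcal H}\|=o_P(1)(n^{-1/2}+\|b\|).\tag{6}$$

(c) *There are $r>0$ and $\theta<1$ such that $\|\hat\beta\{S_h(b)\}\|\le\theta\|b\|+O_P(n^{-1/2})$, uniformly in $\|b\|\le r$ and $\alpha n\le h\le m$.*

(d) *There is $\kappa_2\in(0,1)$ such that whp $F_h(b)\ge Q_h+\kappa_2m\|b\|^2-O_P(1)$, uniformly in $b$ and $\alpha n\le h\le m$.*

Since $2m|b^T\hat\beta_{\mathcal H}|\le\zeta m\|b\|^2/2+2W/\zeta$, it follows from (5) that, for each fixed $\zeta>0$, whp and with the same uniformity,
$$\big|F_h(b)-Q_h-m\|b\|^2\big|\le\zeta m\|b\|^2+O_P(1).\tag{7}$$
The validity of (7) for every $b$ is what allows the outliers to have arbitrary leverage.

### 3.3. Monitoring the Good Observations

The *reference run* is LTS, or the FS from a clean start, applied to $\mathcal H$ alone, with the criterion (1) unchanged. Denote its estimates, residual sums of squares and criterion values by $b_h$, $R_h$ and $B_h$. Let
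$$B^0_h=-n\log\frac{Q_h-W}{g(h)},\qquad M(x)=\#\{i\in\mathcal H:\epsilon_i^2>x\},\qquad h_1=m-M(c_n^2+1).\tag{8}$$
The count $M(c_n^2)$ is binomial with mean $\nu_n$.

**Lemma 4.** *Assume Condition 1.*

(a) *Uniformly in $m-J\le h\le m$,*
$$b_h=\hat\beta_{\mathcal H}+o_P(n^{-1/2}),\qquad R_h=Q_h-W+o_P(1),\qquad B_h=B_h^0+o_P(1).$$

(b) *For the FS, $\max_h\|b_h\|\le C'\|b_{h_0}\|+O_P(n^{-1/2})$ for a constant $C'$. Uniformly in $h_0\le h<m-J$, the $(h+1)$th smallest squared residual from $b_h$ is $O_P(\sqrt{\log n})$. Whp $B_{h+1}>B_h$ throughout this range.*

(c) *Let $m-N$ be any local maximizer of $B_h$ on $[m-J,m]$. Then whp $m-N\le h_1$ and $N<J_1$. Further,*
$$N=M(c_n^2)+o_P(1+\nu_n).$$
*If $m-N$ is a global maximizer on this range, $\gamma<1/3$ and $\nu_n\to\infty$, the remainder is $o_P(\sqrt{\nu_n})$.*

(d) *Whp $h_1\ge m-J$, and every clean $S$ with $|S|>h_1$ has $B(S)<B_{h_1}$.*

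**Proof of Lemma 4.** (a) For LTS, $b_h$ minimizes $F_h$ and $R_h=F_h(b_h)$. Comparison of (5) at $b_h$ and at $\hat\beta_{\mathcal H}$ gives the first two claims.

For the FS, $b_h$ is bounded by Lemma 3(a). From $h=m-2J$ onwards, (6) shows that each step multiplies the distance from $\hat\beta_{\mathcal H}$ by $o_P(1)$ and adds $o_P(n^{-1/2})$. The first claim therefore holds for all $h\ge m-2J+\log n$. The second follows from (5), because $F_h(b_h)\le R_h\le F_h(b_{h-1})$.

In both cases the third claim follows from Lemma 2(a).

(b) The first bound follows from Lemma 3(a) if $\|b_{h_0}\|\ge r/2$, and by induction from Lemma 3(c) otherwise. The squared residuals from $b_h$ sum over $\mathcal H$ to $O_P(n)$. For $h<m-J$ the $(h+1)$th smallest is thus $O_P(n/J)$. Hence
$$R_{h+1}\le F_{h+1}(b_h)\le R_h+O_P(\sqrt{\log n}).$$
As $R_h\ge\kappa_1n$, we obtain $B_{h+1}-B_h\ge\log n-O_P(\sqrt{\log n})$.

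(c) For $1\le j\le J$ let
$$d_j=B^0_{m-j+1}-B^0_{m-j}=a(m-j+1)-n\log\Big(1+\frac{e_j}{Q_{m-j}-W}\Big).$$
By Lemma 2, whp $d_j\ge(\log n)/20$ for all $j\ge J_1$. For $j\le J_1$ we have $Q_{m-j}-W=m+O_P(\sqrt n+j\log n)$. Lemma 1(b) then gives, uniformly,
$$d_j=\frac nm(c_n^2-e_j)+O_P\{(n^{-1/2}+j/K)\log^2n\}.\tag{9}$$

The hazard rate of $\chi_1^2$ is at most one on $[1,\infty)$. So, for $0<s\le1$,
$$EM(c_n^2-1)\le e\nu_n,\qquad E\{M(c_n^2-s)-M(c_n^2+s)\}\le3s\nu_n .$$
By Lemma 1(a) and Markov's inequality, $M(c_n^2-1)<J_1$ whp. It follows that, for fixed $s$, whp
$$d_j\le-s/2\ \text{ for } j\le M(c_n^2+s),\qquad d_j\ge s/2\ \text{ for } M(c_n^2-s)<j\le J.\tag{10}$$
By (a), the increments of $B_h$ have the same signs. Thus $M(c_n^2+s)\le N\le M(c_n^2-s)$ whp. Taking $s=1$ proves the first two assertions. Taking $s$ small and using Markov's inequality proves the third.

Now let $\gamma<1/3$ and $\nu_n\to\infty$. Lemma 1(a) gives
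$$\nu_n^{3/2}/K=O(n^{(3\gamma_n-1)/4}),\qquad \nu_n/n=O(n^{-1/4}).$$
For $j\le M(c_n^2-1)=O_P(\nu_n)$, the remainder in (9) is therefore $o_P(\nu_n^{-1/2})$. So (10) also holds with $s=\zeta/\sqrt{\nu_n}$, for any fixed $\zeta>0$.

If $m-h$ is farther than $\zeta\sqrt{\nu_n}$ from the interval $[M(c_n^2+s),M(c_n^2-s)]$, then $B_h^0$ is at least $\zeta^2/2$ below its maximum. By (a), whp no such $h$ maximizes $B_h$. The interval contains $M(c_n^2)$ and has expected length at most $3\zeta\sqrt{\nu_n}$. Letting $\zeta\to0$ gives the last assertion.

(d) We have seen that $M(c_n^2+1)<J_1<J$ whp. Apply (a) for LTS, and (10) with $s=1$. A clean set of size $h>h_1$ then has
$$B(S)\le B_h^0+o_P(1)\le B_{h_1}-1/2+o_P(1).\qquad\square$$

### 3.4. The Separation Index

For a set $T$ of outliers, define
$$\Lambda(T)=\min_b\Big\{m\|b\|^2+\sum_{i\in T}(z_i-x_i^Tb)^2\Big\},\qquad
\Delta_n=\min_{\emptyset\ne T\subseteq\mathcal H^o}\frac{\Lambda(T)}{D(|T|)},\tag{11}$$
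with $\Delta_n=\infty$ if $k=0$. The quantity $\Lambda(T)$ is the residual sum of squares of $\mathcal H\cup T$ when the good errors are set to zero. It is the joint non-centrality of $T$, allowing for the pull of these outliers on the fit. For one outlier, $\Lambda(\{i\})=z_i^2/(1+l_i)$.

**Condition 2.** For some $\eta>0$, $\Delta_n\ge1+\eta$ whp.

**Condition 3** (for the FS only). Whp $S(h_0)$ is clean, and
$$\|\hat\beta\{S(h_0)\}\|\ \max_{i\in\mathcal H^o}\|x_i\|/|z_i|=o_P(1).$$

Suppose, as in Riani et al. (2024), that $\min_{\mathcal H^o}z_i^2/n\to\infty$ and $\sum_{\mathcal H^o}\|x_i\|^2=O(n)$. Then $\Lambda(T)/(n|T|)\to\infty$ uniformly, whereas $D(t)/t=O(n^{\gamma_n}\log n)$. Hence $\Delta_n\to\infty$. By Lemma 3(a), Condition 3 then holds for every clean start.

**Theorem 1.** *Assume Condition 1.*

(i) *Assume Condition 2 and, for the FS, Condition 3. Then whp $S^\dagger$ is clean, and*
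$$\sqrt n\,\{\hat\beta(S^\dagger)-\hat\beta_{\mathcal H}\}=o_P(1).$$
*The number $N_n=m-h^\dagger$ of false deletions behaves as follows.*

- *If $\nu_n\to\nu<\infty$, then $N_n$ converges in distribution to Poisson$(\nu)$.*
- *If $\nu_n\to\infty$, then $N_n/\nu_n\to1$ in probability.*
- *If $\nu_n\to\infty$ and $\gamma<1/3$, then $(N_n-\nu_n)/\sqrt{\nu_n}$ is asymptotically standard normal.*

*In particular $h^\dagger/n\to1-\gamma$ in probability.*

(ii) *If, for some $\eta>0$, $\Delta_n\le1-\eta$ whp, then whp the subset selected from monitored LTS contains an outlier.*

The proof uses two further lemmas. The first compares contaminated subsets with clean ones.

**Lemma 5.** *Assume Condition 1 and fix $\eta>0$. For a subset $S$, write $T=S\cap\mathcal H^o$, $t=|T|$ and $h=|S|-t$. Whp the following hold for all $S$ with $|S|\ge n/2$ and $\Lambda(T)\ge(1+\eta)D(t)$.*

(a) *If $h\ge m-J$ and $t\ge1$, then $B(S)\le B_h^0-(\eta/3)\log n$.*

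(b) *If $h<m-J$ and $t\ge0$, then $B(S)\le B_m^0-n$.*

**Proof of Lemma 5.** (a) By (7),
$$R(S)\ge\min_b\Big\{F_h(b)+\sum_T(z_i-x_i^Tb)^2\Big\}\ge Q_h+(1-\zeta)\Lambda(T)-O_P(1).$$
Put $u=D_h(t)/m$, so that $g(h+t)=g(h)(1+u)$ and $u\ge(\log n)/n$. We have $D(t)\ge D(1)\to\infty$. For $\zeta$ small, Lemmas 1(d) and 2(a) therefore give $R(S)\ge Q_h\{1+(1+\eta/2)u\}$ whp. Thus, for large $n$,
$$B(S)\le-n\log\frac{Q_h}{g(h)}-n\log\Big\{1+\frac{\eta u}{2(1+u)}\Big\}\le B_h^0-\frac\eta3\log n .$$

(b) If $h\ge\alpha n$, Lemma 3(a) gives
$$R(S)\ge\kappa_1\{m+\Lambda(T)\}\ge\kappa_1m\,g(m+t)/g(m),$$
while $g(|S|)\le g(m+t)n^{-J/n}$.

If $h<\alpha n$, we still have $h\ge n/2-k$, so that $R(S)\ge\kappa_1n$. Also $|S|\le\alpha n+k\le m-J$, because $\alpha<1-2\gamma$. So $g(|S|)\le g(m)n^{-J/n}$.

In either case
$$B(S)\le-n\log\{m/g(m)\}+O(n)-J\log n.$$
The result follows, since $B_m^0=-n\log\{m/g(m)\}+o_P(n)$ and $(J\log n)/n\to\infty$. □

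The second lemma shows that the FS reaches the clean maximum before it admits an outlier. It needs separation only of individual outliers:
$$\min_{i\in\mathcal H^o}\frac{z_i^2}{1+l_i}\ge(1+\eta)c_n^2\quad\text{whp, for some }\eta>0.\tag{12}$$
Condition 2 implies (12), because $D(1)\sim c_n^2$.

**Lemma 6.** *Assume Conditions 1 and 3 and (12). Whp the FS coincides with its reference run for $h\le h_1$ and, if $h_1<n$, the subset $S(h_1+1)$ contains at most one outlier.*

**Proof of Lemma 6.** By (12), $n^{-1/2}\max_{\mathcal H^o}\|x_i\|/|z_i|=o_P(1)$. Condition 3 and Lemma 4(b) then give $|z_i-x_i^Tb_h|=\{1+o_P(1)\}|z_i|$, uniformly over $h$ and the outliers. So whp every outlier has squared residual at least $(1+\eta/2)c_n^2$ from every $b_h$.

For $h<m-J$, at least $h+1$ good observations have squared residuals $O_P(\sqrt{\log n})$. For $h\ge m-J$, Lemma 4(a) gives $\max_{\mathcal H}|x_i^Tb_h|=o_P(1)$. At least $h_1$ good observations then have absolute residuals at most $(c_n^2+1)^{1/2}+o_P(1)$. In both cases these observations precede all the outliers in the ordering. Induction on $h$ completes the proof. □

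**Proof of Theorem 1.** (i) For LTS, Lemmas 5 and 4(a) show that whp every contaminated subset, and every clean subset of size below $m-J$, is inferior to the maximum of the reference run. So $S^\dagger$ is clean and attains that maximum.

For the FS, Lemma 4(b, c) places the maximum of the reference run in $[m-J,h_1]$. By Lemma 6 the actual search coincides with this run up to $h_1$. Its later subsets are inferior, by Lemma 5 if they are contaminated and by Lemma 4(d) if they are clean.

In both cases $h^\dagger$ whp maximizes $B_h$ on $[m-J,m]$. The assertions now follow from Lemma 4(a, c) and the limit theorems for the binomial variable $M(c_n^2)$, whose success probability tends to zero.

(ii) By Lemmas 5(b) and 4(c), whp the best clean subset has size $h>m-J_1$. Choose $T$, of size $t\ge1$, with $\Lambda(T)\le(1-\eta)D(t)$. Let $b$ attain the minimum in (11), and put $S=S_h(b)\cup T$. By (7) and Lemma 4(a),
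$$R(S)\le R_h+(1+\zeta)\Lambda(T)+O_P(1).$$
Here $R_h/m\to1$ in probability and, by Lemma 1(d), $D_h(t)\sim D(t)\to\infty$. For $\zeta$ small it follows that whp
$$R(S)<R_h\{1+D_h(t)/m\}=R_h\,g(h+t)/g(h).$$
So $B(S)>B_h$. The LTS subset of size $h+t$ is at least as good as $S$. Hence $S^\dagger$ cannot be clean. □

The two criteria differ greatly in their false deletions.

**Corollary 1.** *Under the assumptions of Theorem 1(i), BICH gives*
$$N_n=\{1+o_P(1)\}\sqrt{\frac{2(1-\gamma)}{\pi e}}\;\frac{n^{(1+\gamma_n)/2}}{\sqrt{\log n}}.$$
*For BICW, $P(S^\dagger=\mathcal H)\to1$ if and only if $k=o(\sqrt n)$. If $k/\sqrt n\to\tau<\infty$, then $N_n$ is asymptotically Poisson$(\tau/\sqrt2)$.*

**Proof of Corollary 1.** Insert Lemma 1(a) in (2) and use Mills' ratio. This gives the result for BICH. For BICW, $2\{1-\Phi(q_{m-1})\}=(k+1)/n$, so that
$$\nu_n\asymp(q_{m-1}/c_n)(k+1)n^{-(1-\gamma_n)/2}.$$
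The two sides are asymptotically equal when $k\to\infty$ and $\gamma_n\log n\to0$. The ratio $q_{m-1}/c_n$ is bounded, and is at least of order $(\log n)^{-1/2}$. It is bounded away from zero for $k\le n^{3/4}$, and tends to $1/\sqrt2$ if $k\asymp\sqrt n$. Hence $\nu_n\to\tau/\sqrt2$ along any subsequence on which $k/\sqrt n\to\tau\in[0,\infty]$. □

Thus BICH deletes a growing number of observations even when there are no outliers. The correction in BICW adds about $q_m^2$ to the squared cut-off. This resembles the link between penalties and false discovery rates studied by Abramovich et al. (2006), here at a level of roughly $n^{-1/2}$ when outliers are few.

### 3.5. Starting the Forward Search

Condition 3 need not be taken on trust.

**Proposition 1.** *Assume Condition 1 with $\alpha<1/2-\gamma$. Suppose that $\min_{T\neq\emptyset}\Lambda(T)/|T|\to\infty$ in probability, as is the case under Condition 2. Then the LTS subset of size $h_0=\lceil n/2\rceil$ satisfies Condition 3.*

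**Proof of Proposition 1.** The LTS subset has residual sum of squares at most $Q_{h_0}$. A subset $S$ of size $h_0$ containing a set $T$ of $t\ge1$ outliers has $h_0-t\ge\alpha n$ good members. The $h_0$th smallest squared good error is $O_P(1)$, so Lemma 3(d) gives
$$R(S)\ge Q_{h_0-t}+\kappa_2\Lambda(T)-O_P(1)\ge Q_{h_0}+\kappa_2\Lambda(T)-t\,O_P(1).$$
Whp this exceeds $Q_{h_0}$ for all such $S$, so the LTS subset is clean. Lemma 3(d) then shows that its estimate is $O_P(n^{-1/2})$. Finally, $\|x_i\|^2/(mz_i^2)\le1/\Lambda(\{i\})$, which tends to zero uniformly over the outliers. □

## 4. The Mean Shift Outlier Model

We now evaluate the threshold when the outliers have design points like those of the good observations.

**Condition 4.** The model has an intercept and $k\ge1$. For $i\in\mathcal H^o$, $z_i=\delta_i+\epsilon_i$, where $x_i$ and $\delta_i$ are non-random and all $n$ errors are independent standard normal. The largest eigenvalue $L_n$ of $m^{-1}\sum_{\mathcal H^o}x_ix_i^T$ satisfies $L_n=O(k/n)$ and $L_n\le k/m+o(1)$.

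The requirement on $L_n$ is met when both groups of rows are sampled from one non-degenerate distribution with finite second moments. Put
$$\lambda_n=\max(\lambda_n',\lambda_n''),\qquad \lambda_n'=\big(c_n+\sqrt{2\log k}\big)^2,\qquad
\lambda_n''=\frac{nD(k)}{mk}=\frac{n^{\gamma_n}/s_n-(1-\gamma_n)}{\gamma_n(1-\gamma_n)},\tag{13}$$
where $s_n=f(m)/m$. Thus $s_n=1$ for BICH, while for BICW it is the consistency factor.

**Theorem 2.** *Assume Conditions 1 and 4, and fix $\eta\in(0,1)$.*

(i) *If $\min_i\delta_i^2\ge(1+\eta)\lambda_n$, then Condition 2 holds. Theorem 1(i) therefore applies to LTS, and to the FS under Condition 3.*

(ii) *If all $\delta_i=\delta$ and $\delta^2\le(1-\eta)\lambda_n$, then whp $S^\dagger$ contains an outlier. This holds for LTS, and for the FS from any starting set of size $h_0$.*

**Proof of Theorem 2.** (i) Minimization in (11) gives
$$\Lambda(T)=z_T^T(I+X_TX_T^T/m)^{-1}z_T\ge\frac{\|z_T\|^2}{1+L_n}\ge\{1-o(1)\}\frac mn\|z_T\|^2.$$

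Suppose first that $\gamma>0$, or that $t=|T|>n/\log^2n$. The bound (4) applies equally to the errors of the outliers, and shows that $\|\epsilon_T\|^2/t=o_P(\lambda_n)$ uniformly. Thus whp, by Lemma 1(c),
$$\Lambda(T)\ge(1+\eta/2)\,tD(k)/k\ge(1+\eta/2)D(t).$$

Otherwise $\gamma=0$ and $t\le n/\log^2n$, so that $m/n\to1$ and $D(t)\sim tc_n^2$. Since $\max_{\mathcal H^o}|\epsilon_i|\le\sqrt{2\log k}+O_P(1)$, every outlier has $|z_i|\ge\sqrt{1+\eta}\,c_n-O_P(1)$. Again $\Lambda(T)\ge(1+\eta/2)D(t)$ whp, uniformly in $T$.

(ii) If $\gamma_n\log n\to0$, then $\lambda_n''\sim c_n^2\le\lambda_n'$. By passing to subsequences, it is therefore enough to treat two cases.

*Case 1: $\gamma_n\log n$ is bounded away from zero and $\delta^2\le(1-\eta)\lambda_n''$.* Here $D(k)/m$ is bounded away from zero and $k=o\{D(k)\}$. Fit the constant $k\delta/n$ to the full sample $S(n)$. For some $\eta'>0$ we find, whp,
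$$R\{S(n)\}\le(1-\eta)D(k)+n+o_P\{n+D(k)\}\le(1-\eta')\{m+D(k)\}.$$
Since $m+D(k)=m\,g(n)/g(m)$, this gives
$$B\{S(n)\}\ge-n\log\{m/g(m)\}+\eta'n.$$
Every monitored clean subset has $B(S)\le-n\log\{m/g(m)\}+o_P(n)$. This follows from Lemma 4(a) for LTS if $|S|\ge m-J$, and from Lemma 3(a) otherwise. So no clean subset is selected.

*Case 2: $0\le\delta\le\theta(c_n+\sqrt{2\log k})$ for a fixed $\theta<1$.* Negative $\delta$ is symmetric. We work on the event that $S^\dagger$ is clean. Write $h=m-j$ for its size and $r_i$ for the residuals from $\hat\beta(S^\dagger)$.

We have $B(S^\dagger)\ge B\{S(n)\}$, $R(S^\dagger)\ge\kappa_1n$ and $R\{S(n)\}=O_P(n\log n)$. Hence $(n-h)\log n=O_P(n\log\log n)$, and whp $j\le J$. It follows that $R(S^\dagger)\ge\{1-o_P(1)\}m$ and that $\hat\beta(S^\dagger)$ is bounded.

For either algorithm, $R\{S(h+1)\}\le R(S^\dagger)+r_i^2$ for every omitted $i$. Since $B\{S(h+1)\}\le B(S^\dagger)$,
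$$r_i^2\ge\{1-o_P(1)\}\,(m/n)\,a(h+1)\qquad\text{for all } i\notin S^\dagger.\tag{14}$$

Let $A=\mathcal H\setminus S^\dagger$. Then
$$\hat\beta(S^\dagger)=(mI_p-X_A^TX_A)^{-1}(m\hat\beta_{\mathcal H}-X_A^T\epsilon_A),\qquad \|X_A\|=o(\sqrt n).$$
So $\|X_A\hat\beta(S^\dagger)\|=o(1)(\sqrt W+\|\epsilon_A\|)$. If $j\ge1$, the mean of $r_i^2$ over $A$ is thus at most $\bar e_j+o_P(\log n)$. Together with (14) and Lemma 2(b), this forces $j<J_1$ whp. By Lemma 1(b, c) and (14), every outlier then has $|r_i|\ge\{1-o_P(1)\}c_n$.

On the other hand, $L_n=O(k/n)$ implies that at least half the outliers have $\|x_i\|$ below a fixed constant. For these, $r_i=z_i+O_P(1)$ uniformly. We may suppose that $k$ is bounded or that $k\to\infty$. In the first case each has $|z_i|\le\theta c_n+O_P(1)$. In the second, put $u=(\delta-\theta c_n)_+\le\theta\sqrt{2\log k}$. Each error falls in $[-u-1,-u]$ with probability at least $k^{-\theta^2+o(1)}$. So whp one of these outliers has $|z_i|\le\theta c_n+1$. Either case contradicts the lower bound on $|r_i|$. The probability that $S^\dagger$ is clean therefore tends to zero. □

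The two terms in (13) describe different failures. Below $\lambda_n'$ some individual outlier is too small to be deleted. Below $\lambda_n''$, when outliers are numerous, the criterion prefers keeping them all and inflating the estimate of $\sigma^2$ to any clean subset. Table 1 gives the resulting thresholds.

**Table 1.** Asymptotic form of the critical non-centrality $\lambda_n$

| Number of outliers | BICH | BICW |
|---|---|---|
| $k=n^{\xi+o(1)}$, $0\le\xi<1$ | $(1+\sqrt{2\xi})^2\log n$ | $(\sqrt{3-2\xi}+\sqrt{2\xi})^2\log n$ |
| $k/n\to\gamma>0$ | $n^{\gamma_n}/\{\gamma(1-\gamma)\}$ | $n^{\gamma_n}/\{s_n\gamma(1-\gamma)\}$ |

## 5. The First Peak of the Forward Search

The power of $n$ in Table 1 comes from comparing clean subsets with subsets that contain many outliers. That comparison can be avoided. Let $h^\ddagger$ be the smallest $h\ge h_0$ with $B\{S(h+1)\}\le B\{S(h)\}$, or $n$ if there is none. Using a local optimum of a BIC curve is not new in practice: She and Owen (2011) do so after smoothing, and Riani et al. (2024) observe that masking can make the curve rise again after its peak. The next theorem shows what is gained.

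**Theorem 3.** *For the FS, assume Conditions 1 and 3 and the individual separation (12). Then whp $S(h^\ddagger)$ is clean, and*
$$\sqrt n\,[\hat\beta\{S(h^\ddagger)\}-\hat\beta_{\mathcal H}]=o_P(1).$$
*If $\nu_n\to\nu<\infty$, then $m-h^\ddagger$ is asymptotically Poisson$(\nu)$. If $\nu_n\to\infty$, then $(m-h^\ddagger)/\nu_n\to1$ in probability.*

**Proof of Theorem 3.** Let $h'$ be the first peak of the reference run. By Lemma 4(b, c), whp it is a local maximizer lying in $[m-J,h_1]$. If $h'<h_1$, or if $h'=h_1=n$, Lemma 6 gives $h^\ddagger=h'$.

Suppose that $h'=h_1<n$. By Lemma 6, $S(h_1+1)$ is either clean or consists of $h_1$ good observations and one outlier. Its criterion value is below $B_{h_1}$, by Lemma 4(d) in the first case and by Lemma 5(a) with $t=1$ in the second. Again $h^\ddagger=h'$. The conclusions follow from Lemma 4(a, c). □

As an example, take the model of Condition 4, with $\max_{\mathcal H^o}l_i\to0$ and $\alpha<1/2-\gamma$, and start from the LTS subset of size $\lceil n/2\rceil$. If $\min_i\delta_i^2\ge(1+\eta)\lambda_n'$, the bounds in the proof of Theorem 2(i) give both (12) and the hypothesis of Proposition 1. By Lemma 1(a) and (A.1) below,
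$$\lambda_n'\le2(c_n^2+2\log k)\le6\log n+O(1).$$
Non-centrality $(6+\eta)\log n$ is therefore enough for the first peak, for every $\gamma<1/2$.

## 6. Comparison with Published Simulations

Table 2 of Riani et al. (2024) reports simulations of BICW with 10% contamination and a common shift $\delta$. Our Table 2 sets their FS results beside the values of (2) and (13). We have run no new simulations.

**Table 2.** Asymptotic formulae and published FS results, $\gamma=0.1$

| $n$ | $\sqrt{\lambda_n''}$ | $\sqrt{\lambda_n'}$ | Outliers found at $\delta=4.5,\ 5,\ 6$ | $\nu_n$ | False deletions at $\delta=8$ |
|---|---|---|---|---|---|
| 200 | 4.5 | 5.5 | 67%, 93%, 99.8% | 0.46 | 0.72 |
| 500 | 4.8 | 5.9 | 27%, 91%, 99.7% | 0.73 | 0.90 |

At $\delta=4.5$ the larger sample does much worse than the smaller one. This agrees with the growth of $\lambda_n''$ with $n$. With heavier contamination the second term soon dominates. For $n=10{,}000$ and $\gamma=0.3$, the formulae for BICW give $\sqrt{\lambda_n''}\approx15.5$ and $\sqrt{\lambda_n'}\approx7.2$.

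## 7. Discussion

The global maximum of the extended BIC needs much less separation than was previously assumed. With a positive fraction of commonly shifted outliers it nonetheless needs a power of $n$. The first peak of the FS avoids this requirement and, like the global maximum, involves no significance level.

Several questions remain. We have not treated the boundary case $\Delta_n\to1$. For the FS, necessity is proved only in the common shift model of §4. The normal limit is proved only for $\gamma<1/3$, although the first-order result covers all $\gamma<1/2$. The LTS results concern the exact minimizer and not its subsampling approximations. Growing dimension, non-normal errors and soft trimming are not covered.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** We have $P(\chi_1^2>q_u^2)=(n-u)/n$, and the hazard rate of $\chi_1^2$ is at least $1/2$. Hence, for $0\le u\le u'<n$,
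$$0\le q_{u'}^2-q_u^2\le2\log\{(n-u)/(n-u')\}.\tag{A.1}$$
For BICW, $f'(u)=q_u^2$. For both criteria, therefore,
$$n\log\frac{g(h')}{g(h)}=\int_h^{h'}\{\log n+wq_u^2+\ell(u/n)\}\,du.\tag{A.2}$$
For BICH, $w=0$ and $\ell(s)=1/s$. For BICW, $w=1$ and $\ell(u/n)=q_u^2\{1/v(q_u)-1\}$, with $\ell(1)=0$. In each case $\ell$ is non-negative, does not depend on $n$ and is continuous on $[1/2,1]$.

(a) The formula for BICH is immediate. For BICW, (A.1) bounds the mean of $q_u^2-q_{m-1}^2$ over $[m-1,m]$ by $\min(2,2/k)$. It also gives
$$\gamma_nq_{m-1}^2\le2\gamma_n\log\{n/(k+1)\}=O(1).$$
The expansions of $c_n^2$ follow from (A.2). The bound on $\nu_n$ follows from Mills' ratio, and it is $o(J_1)$ because $(1-\gamma_n)/2>1/4$.

(b) For BICH the integrand in (A.2) has derivative $O(1/n)$. For BICW it equals $\log n+q_u^2/v(q_u)$. The function $x/v(\sqrt x)$ has bounded derivative away from zero, so by (A.1) the derivative in $u$ is $O\{1/(n-u)\}$. If $1\le j\le J_1$, then $K\ge n^{1/5}$, and so $n-u\ge k\ge K/2$ on the relevant range.

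(c) By (A.1), the mean of $q_u^2-q_{m-1}^2$ over $[m,m+t]$ is at most
$$k^{-1}\int_0^k2\log\{(k+1)/s\}\,ds\le4.$$
This proves the first claim, and hence the second. The function $g$ is a product of positive, increasing, convex functions. It is therefore convex, so $D(t)/t$ is increasing.

(d) Put $j=m-h$, and shift the range of integration in (A.2) from $[m,m+t]$ to $[h,h+t]$. The term in $\ell$ changes by $o(t)$, and the term in $q_u^2$ cannot increase. For BICW with $1\le j\le J_1$, (A.1) shows that the latter decreases by at most
$$\frac tk\int_0^k2\log(1+j/s)\,ds=o(t),$$
because $j/k\to0$. Finally, let $y=\log\{g(m+t)/g(m)\}$, so that $y\ge t/n$ and $1-e^{-y}\ge t/(2n)$. A change of $o(t/n)$ in $y$ then multiplies $e^y-1$ by $1+o(1)$. □

**Proof of Lemma 2.** (a) Whp $e_1\le3\log n$. The sum $\sum_{\mathcal H}e^{\epsilon_i^2/2}1(\epsilon_i^2\le3\log n)$ has mean $O(n\sqrt{\log n})$. By Jensen's inequality,
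$$je^{\bar e_j/2}\le\sum_{\mathcal H}e^{\epsilon_i^2/2}=O_P(n\sqrt{\log n})$$
for all $j$, which is (4). In particular $J\bar e_J=o_P(n)$.

(b) Recall that $n/m\le2$. For BICH and $j\ge n^{4/5}$, (4) gives $(n/m)\bar e_j\le(4/5)\log n+o_P(\log n)$, whereas $a(m-j+1)\ge\log n$.

For BICW, (A.2) and Mills' ratio give
$$a(m-j+1)\ge\log n+q_{m-j}^2\ge\log n+2\log\frac n{k+j}-O(\log\log n).$$
Since $(k/m)\log\{n/(k+j)\}=O(1)$, (4) gives
$$\frac nm\bar e_j\le2\log\frac n{k+j}+4\log\Big(1+\frac kj\Big)+o_P(\log n).$$
The result follows because $k/j\le n^{1/5}$. □

**Proof of Lemma 3.** We use a standard maximal inequality. For independent $\xi_i$, real functions $f_i$ and a measurable Vapnik–Chervonenkis class $\mathcal C$,
$$E\sup_{C\in\mathcal C}\Big|\sum_i\big[f_i(\xi_i)1_C(\xi_i)-E\{f_i(\xi_i)1_C(\xi_i)\}\big]\Big|\le C_0\Big\{\sum_iEf_i^2(\xi_i)\Big\}^{1/2},$$
where $C_0$ depends only on the index of the class. It follows from symmetrization, chaining and the covering bound for such classes (van der Vaart and Wellner, 1996, Lemma 2.3.6, Corollary 2.2.8 and Theorem 2.6.4). We apply it with $\xi_i=(x_i,\epsilon_i)$ to the slabs $\{|\epsilon-x^Tb|\le c\}$ and to their complements.

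Call a clean set a *$(b,c)$-set* if it contains every good observation with $|\epsilon_i-x_i^Tb|<c$ and none with $|\epsilon_i-x_i^Tb|>c$. Each $S_h(b)$ is such a set. Almost surely, for all $(b,c)$, at most $p+1$ observations lie on the boundary, since otherwise $p+2$ errors would lie in one of finitely many proper subspaces. Further, $\sum_{\mathcal H}\|x_i\|^4=o(n^2)$, so that $\max_{\mathcal H}\|x_i\epsilon_i\|=o_P(\sqrt n)$. Boundary observations are therefore negligible below.

Let
$$\psi(u,c)=\Phi(u+c)-\Phi(u-c),\qquad \mu(u,c)=\phi(u-c)-\phi(u+c),$$
and let $\psi_i,\mu_i$ be their values at $u=x_i^Tb$. The maximal inequality gives, uniformly over $b$, $c$ and the $(b,c)$-sets $S$,
$$\begin{aligned}|S|&=\sum_{\mathcal H}\psi_i+O_P(\sqrt n),\\ \sum_Sx_ix_i^T&=\sum_{\mathcal H}\psi_ix_ix_i^T+o_P(n),\\ \sum_Sx_i\epsilon_i&=\sum_{\mathcal H}\mu_ix_i+O_P(\sqrt n).\end{aligned}\tag{A.3}$$
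Note that $\psi(u,c)\le\psi(0,c)\le c$. Hence whp every $(b,c)$-set of size at least $\alpha n$ has $c\ge\alpha/2$.

(a) By (A.3), whp, for every $b$, at most $\tau n/2$ good residuals have modulus at most $\tau/4$. This gives the first bound. Also $Q_m\le2n$ whp. If $|S|\ge\alpha n$, Condition 1(b) shows that the sum is at least $\kappa n\|b\|^2/2-2n$. A convex combination with the first bound, taken at $\tau=\alpha$, gives the second. Finally, $\kappa n\|\hat\beta(S)\|^2\le\|X_S\hat\beta(S)\|^2\le Q_m$.

(b) Let $A_b=\mathcal H\setminus S_h(b)$. Since $|A_b|\le2J$, we have $\sum_{A_b}\|x_i\|^2=o(n)$. We claim that, uniformly,
$$\Big\|\sum_{A_b}x_i\epsilon_i\Big\|=o_P(1)(\sqrt n+n\|b\|).\tag{A.4}$$
For $\|b\|>1$ this follows from the Cauchy–Schwarz inequality.

For $\|b\|\le1$, (A.3) shows that whp the cut-off $c$ of $S_h(b)$ satisfies $\psi(0,c)\ge1-3J/m$. So $c>u_n$ for a non-random sequence $u_n\to\infty$. Apply the maximal inequality to the complements of the slabs, with $f_i$ a coordinate of $x_i\epsilon_i1(|\epsilon_i|+\|x_i\|>u_n)$. By Condition 1(a), $\sum Ef_i^2=o(n)$, and thus
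$$\sum_{A_b}x_i\epsilon_i=-\sum_{\mathcal H}\mu_ix_i+o_P(\sqrt n).$$
Always $|\mu(u,c)|\le|u|$, and $|\mu(u,c)|=o(1)|u|$ uniformly for $|u|\le u_n/2$ and $c>u_n$. Condition 1(a) therefore gives $\|\sum\mu_ix_i\|=o(n)\|b\|$. This proves (A.4).

The sum $U(b)=\sum_{A_b}(\epsilon_i-x_i^Tb)^2$ is a maximum over clean sets of size $m-h$. Hence
$$-2b^T\sum_{A_0}x_i\epsilon_i\le U(b)-U(0)\le-2b^T\sum_{A_b}x_i\epsilon_i+\sum_{A_b}(x_i^Tb)^2.$$
By (A.4), $U(b)-U(0)=o_P(1)(1+n\|b\|^2)$. Now
$$F_h(b)=Q_m-W+m\|b-\hat\beta_{\mathcal H}\|^2-U(b),\qquad U(0)=Q_m-Q_h,$$
which gives (5). Equation (6) follows from (A.4) and the identity
$$\hat\beta\{S_h(b)\}=\Big(mI_p-\sum_{A_b}x_ix_i^T\Big)^{-1}\Big(m\hat\beta_{\mathcal H}-\sum_{A_b}x_i\epsilon_i\Big).$$

(c) Bounds on the derivatives of $\phi$ give
$$|\psi(u,c)-\psi(0,c)|\le\min(|u|,1),\qquad|\mu(u,c)-2c\phi(c)u|\le|u|\min(|u|,1).$$
Put $v_0=v(\alpha/2)$. For $c\ge\alpha/2$ we have $2c\phi(c)=\psi(0,c)-v(c)\le\psi(0,c)-v_0$. By Condition 1(a), choose $r$ so that
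$$m^{-1}\sum_{\mathcal H}\|x_i\|^2\min(r\|x_i\|,1)\le v_0/8.$$
Let $\|b\|\le r$ and $S=S_h(b)$. By (A.3), whp the smallest eigenvalue of $m^{-1}\sum_Sx_ix_i^T$ is at least $\psi(0,c)-v_0/4\ge3v_0/4$, while
$$m^{-1}\Big\|\sum_Sx_i\epsilon_i\Big\|\le\{\psi(0,c)-3v_0/4\}\|b\|+O_P(n^{-1/2}).$$
The claim follows with $\theta=1-v_0/2$.

(d) When $\|b\|$ exceeds a large constant $C_1$, the claim follows from (a). For $\|b\|\le C_1$ we use the familiar link between trimming and the truncated quadratic loss. Let $c$ be the $h$th smallest $|\epsilon_i|$, so that $c\ge\alpha/2$ whp, and put
$$V(b)=\sum_{\mathcal H}\min\{(\epsilon_i-x_i^Tb)^2,c^2\}.$$
Then $V(b)\le F_h(b)+(m-h)c^2$, with equality at $b=0$. Hence $F_h(b)-Q_h\ge V(b)-V(0)$.

The function $s\mapsto V(sb)$ is Lipschitz. Almost everywhere its derivative is $2\sum_S\{s(x_i^Tb)^2-\epsilon_ix_i^Tb\}$, where $S$ is an $(sb,c)$-set. Inserting (A.3) and integrating over $[0,1]$ gives
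$$V(b)-V(0)=\sum_{\mathcal H}\Gamma(x_i^Tb,c)+o_P(n)\|b\|^2+O_P(\sqrt n)\|b\|,$$
where, for fixed $u$ and $c$,
$$\Gamma(u,c)=E\min\{(\epsilon-u)^2,c^2\}-E\min(\epsilon^2,c^2)=\int_0^{c^2}\{\psi(0,\sqrt y)-\psi(u,\sqrt y)\}\,dy.$$
This function increases in $c$ and in $|u|$, and its second derivative in $u$ at zero is $2v(c)>0$. For $c\ge\alpha/2$ it is therefore at least a positive constant times $\min(u^2,1)$.

By Condition 1(a), choose $C_2$ so that the good rows with $\|x_i\|>C_2$ contribute at most $m/2$ to $\sum\|x_i\|^2$. The remaining rows have $|x_i^Tb|\le C_1C_2$ and $\sum(x_i^Tb)^2\ge m\|b\|^2/2$. So $\sum\Gamma(x_i^Tb,c)$ is at least a positive constant times $m\|b\|^2$. Whp half of this lower bound absorbs the two remainders, up to an additive $O_P(1)$. □
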